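\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Optimal Tail Reduction in Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mean}[1]{\overline{#1}}
\newcommand{\Madj}{\mathcal{M}_{\mathrm{adj}}}
\newcommand{\rate}{\mathcal{E}}
\newcommand{\imb}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\ps}{\mu^{\mathrm{ps}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the covariate adjustment that best suppresses large errors in a randomized experiment. \citet{nk} showed that, for any smooth metric, one scalar function of the covariates minimizes asymptotic variance within a class of adjusted estimators. For light-tailed responses and each sufficiently small error threshold $\eps$, we show that one scalar function attains the best error exponent open to any consistent estimator, with a tail bound valid at every sample size. The function is explicit and essentially unique, and the variance-optimal adjustment is its limit as $\eps\to0$. For bounded responses of unknown distribution, the minimax loss in exponent is $\kappa\eps^4+O(\eps^5)$. We compute $\kappa$ and attain it without smoothness assumptions on the regression functions.
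\end{abstract}

\section{Framing}
Experimental units are iid copies of $(X,Y(0),Y(1))$, with covariates $X\in\real^d$ and potential responses $Y(w)\in\real^p$. Of $N$ units, $\gamma N$ are chosen at random for treatment ($w=1$) and the rest form the control arm ($w=0$). We write $\gamma_1=\gamma$ and $\gamma_0=1-\gamma$. The fraction $\gamma\in(0,1)$ is fixed, and $N$ runs through the sizes for which $\gamma N$ is an integer. Arm $w$ is thus an iid sample from the law $P_w$ of $(X,Y(w))$, and the arms are independent.

Let $\mu=(\mu_1,\mu_0)$ collect the mean responses and $\mean Y=(\mean Y_1,\mean Y_0)$ the sample means. The estimand is $\delta=f(\mu)$. \citet{nk} study the estimators
\begin{equation}\label{eq:class}
\Madj=h(\mean Y_1,\mean Y_0,\mean G_1,\mean G_0),\qquad h(a,b,c,c)=f(a,b),
\end{equation}
where $\mean G_w$ is the average of $g(X)\in\real^q$ in arm $w$. Let $v=(v_1,v_0)=\nabla f(\mu)$, and let $v_g$ be the derivative of $h$ in its last argument. Their main result (their Theorem 3) is that the asymptotic variance of \eqref{eq:class} is smallest when $v_g^Tg$ equals
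\begin{equation}\label{eq:gstar}
g^*(x)=\gamma_0\,v_1^T\E[Y(1)|X=x]-\gamma_1\,v_0^T\E[Y(0)|X=x].
\end{equation}
In particular, a scalar $g$ is enough. The smallest asymptotic variance is $V/N$, where
\begin{equation}\label{eq:V}
V=\sum_w\frac1{\gamma_w}\E\Var\big(v_w^TY(w)\,\big|\,X\big)+\Var\Big(\sum_w\E[v_w^TY(w)|X]\Big).
\end{equation}

Variance describes errors of order $N^{-1/2}$. It does not determine the probability of an error of a fixed size $\eps$, and $g^*$ can be far from optimal for that purpose (Section \ref{sec:rare}). We optimize this probability, and we compete against all consistent estimators. Theorem \ref{thm:main} gives the optimal adjustment. Like $g^*$, it depends on the distribution of the data. Theorem \ref{thm:learn} gives the sharp cost of not knowing that distribution.

\section{Additive treatment effects}\label{sec:additive}
Suppose first that $f(\mu)=v^T\mu$, and take $\Madj=v^T\mean Y-\mean G_1+\mean G_0$. The usual difference has $v=(1,-1)$. Tail probabilities are governed by the moment generating function, and this can be minimized over $g$ exactly.

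Let $\theta=(\theta_1,\theta_0)\in\real^{2p}$ satisfy $\E e^{\theta_w^TY(w)/\gamma_w}<\infty$ for both $w$. Define
\begin{align*}
\psi_w(x)&=\log\E\big[e^{\theta_w^TY(w)/\gamma_w}\,\big|\,X=x\big],&
\bar\psi&=\gamma_1\psi_1+\gamma_0\psi_0,\\
\Lambda(\theta)&=\log\E e^{\bar\psi(X)},&
\varphi_\theta&=\gamma_1\gamma_0(\psi_1-\psi_0).
\end{align*}
H\"older's inequality shows that $\Lambda(\theta)$ is finite. Define tilted laws $P^\theta=(P_1^\theta,P_0^\theta)$ by
\begin{equation}\label{eq:tilt}
\frac{dP^\theta_w}{dP_w}(x,y)=\exp\big(\theta_w^Ty/\gamma_w-\psi_w(x)+\bar\psi(x)-\Lambda(\theta)\big).
\end{equation}
Integrating out $y$ leaves $e^{\bar\psi(x)-\Lambda(\theta)}$ in both arms. So the two arms still share one covariate distribution. We write $\E_\theta$ and $\Prob_\theta$ for sampling from $P^\theta$.

\begin{lemma}\label{lem:mgf}
For $g=\varphi_\theta$, the log likelihood ratio of the whole experiment is
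\begin{equation}\label{eq:llr}
\log\frac{d\Prob_\theta}{d\Prob}=N\big(\theta^T\mean Y-\mean G_1+\mean G_0-\Lambda(\theta)\big).
\end{equation}
For any scalar $g$, put $u=g-\varphi_\theta$. Then
\begin{multline}\label{eq:mgf}
\frac1N\log\E e^{N(\theta^T\mean Y-\mean G_1+\mean G_0)}\\
=\Lambda(\theta)+\gamma_1\log\E_\theta e^{-u(X)/\gamma_1}+\gamma_0\log\E_\theta e^{u(X)/\gamma_0}.
\end{multline}
This is at least $\Lambda(\theta)$, with equality exactly when $u(X)$ is almost surely constant.
\end{lemma}
\begin{proof}
We have $\bar\psi-\psi_1=-\varphi_\theta/\gamma_1$ and $\bar\psi-\psi_0=\varphi_\theta/\gamma_0$. Summing the logarithm of \eqref{eq:tilt} over units gives \eqref{eq:llr}. Hence the expectation on the left of \eqref{eq:mgf} equals $e^{N\Lambda(\theta)}\E_\theta e^{-N(\mean U_1-\mean U_0)}$, where $\mean U_w$ averages $u(X)$ over arm $w$. This factors over units, giving \eqref{eq:mgf}. Finally, H\"older's inequality gives
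\[
1=\E_\theta[e^{-u}e^{u}]\le(\E_\theta e^{-u/\gamma_1})^{\gamma_1}(\E_\theta e^{u/\gamma_0})^{\gamma_0}.
\]
Equality holds exactly when the two integrands on the right are proportional, that is, when $u$ is constant.
\end{proof}

Two consequences show how the lemma relates to variance reduction.
\begin{itemize}
\item It contains the variance result. For bounded $Y$ and $g$, Taylor expansion gives $\Lambda(tv)=tv^T\mu+t^2V/2+O(t^3)$ and $\varphi_{tv}=tg^*+O(t^2)$. Apply \eqref{eq:mgf} to $tv$ and $tg$, and compare coefficients of $t^2$:
\[
N\Var(v^T\mean Y-\mean G_1+\mean G_0)=V+\frac{\Var(g(X)-g^*(X))}{\gamma_1\gamma_0}.
\]
Both sides are continuous in $L^2$, so second moments suffice. With the Delta Method, this identity is Theorem 3 of \citet{nk}.

\item It bounds the tail. For $t>0$ and $g=\varphi_{tv}/t$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Prob(\Madj\ge\delta+\eps)\le\exp\big(-N[t(\delta+\eps)-\Lambda(tv)]\big).
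\end{equation}
This $g$ has the same weights as \eqref{eq:gstar}, with each conditional mean replaced by a scaled conditional cumulant generating function.
\end{itemize}

\section{Error exponents}
To treat nonlinear metrics and arbitrary estimators, we need a measure of tail performance and a benchmark for it.

\subsection{The exponent and Bahadur's bound}
A \emph{pair} $R=(R_1,R_0)$ consists of two laws for $(X,Y)$, and $\Prob_R$ denotes sampling the arms from them. A pair is \emph{balanced} if its two covariate distributions agree. Randomized experiments correspond to balanced pairs. We write $\mu(R)$ for the mean responses, $\delta(R)=f(\mu(R))$, and
\[
K(R,P)=\gamma_1\KL(R_1\|P_1)+\gamma_0\KL(R_0\|P_0).
\]
Here $\KL$ is Kullback--Leibler divergence, and $\kl(a,b)$ will denote its value for Bernoulli laws with means $a$ and $b$. We often use the Gibbs inequality $\int U\,d\nu-\KL(\nu\|\nu')\le\log\int e^U d\nu'$.

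\begin{definition}
For $\eps>0$, the \emph{error exponent} of a sequence of estimators $\hat\delta$ and \emph{Bahadur's bound} are
\begin{align*}
\rate_P(\eps)&=\liminf_{N\to\infty}-\frac1N\log\Prob_P\big(\hat\delta\ge\delta(P)+\eps\big),\\
B_P(\eps)&=\inf\{K(Q,P):Q\text{ balanced},\ \delta(Q)\ge\delta(P)+\eps\}.
\end{align*}
For $\eps<0$, both inequalities are reversed. We omit $P$ when it is clear.
\end{definition}

Replacing $f$ by $-f$ exchanges the two tails, so proofs need only treat $\eps>0$. The next lemma is the classical change of measure behind the bound \citep{bahadur,bzg}.

\begin{lemma}\label{lem:change}
Let $K(R,P)<\infty$, and let $\Prob_R(A_N)\ge\beta>0$ along a sequence of sample sizes. Along that sequence, $\Prob_P(A_N)\ge e^{-NK(R,P)-o(N)}$. If $s^2=\sum_w\gamma_w\Var_{R_w}(\log dR_w/dP_w)$ is finite, then for each such $N$
\[
\Prob_P(A_N)\ge\frac\beta2\exp\big(-NK(R,P)-s\sqrt{2N/\beta}\big).
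\]
\end{lemma}
\begin{proof}
Let $S=\log d\Prob_R/d\Prob_P$. For any $a$ we have $\Prob_P(A_N)\ge e^{-a}(\beta-\Prob_R(S>a))$. Under $R$, $S/N\to K(R,P)$ in probability, which gives the first claim. Chebyshev's inequality gives the second.
\end{proof}

\subsection{Properties of the tilted laws}
We use two conditions.
\begin{enumerate}
\item[(A)] For some $M$, $\E\exp(\|Y(w)\|/M)\le e$ for both $w$.
\item[(B)] $f$ is measurable and is twice continuously differentiable on a ball $\|y-\mu\|\le\rho$, where its gradient and Hessian have norm at most $L$. Also $V>0$.
\end{enumerate}
The values of $f$ outside the ball are unrestricted, so ratios and logarithms are covered. The positive constants $c,C,r,t_0,\eps_0$, and those implicit in $O(\cdot)$, depend only on $p,\gamma,M,\rho,L$ and a positive lower bound for $V$. They may change from line to line.

\begin{lemma}\label{lem:regular}
Under (A), there is $r>0$ such that the following hold for $\|\theta\|\le r$.
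\begin{enumerate}
\item[(a)] $\Lambda$ has continuous derivatives up to order three, all bounded by $C$, and $\nabla\Lambda(\theta)=\mu(P^\theta)$. For any vector $v$, the right side of \eqref{eq:V} equals $v^T\nabla^2\Lambda(0)v$.
\item[(b)] $\E_\theta e^{\|Y(w)\|/(2M)}\le C$ and $\E_\theta(\log dP_w^\theta/dP_w)^2\le C\|\theta\|^2$.
\item[(c)] Every balanced $Q$ with $K(Q,P)<\infty$ satisfies
\[
K(Q,P)\ge\theta^T\mu(Q)-\Lambda(\theta),
\]
and equality holds for $Q=P^\theta$.
\end{enumerate}
For bounded responses, (c) holds for every $\theta$.
\end{lemma}
\begin{proof}
Put $\ell(x)=\max_w\log\E[e^{\|Y(w)\|/M}|X=x]$, so that $\ell\ge0$ and $\E e^{\ell(X)}\le2e$. For $r\le\min_w\gamma_w/(2M)$, Jensen's inequality gives
\[
|\psi_w|\le (M/\gamma_w)\|\theta\|\,\ell\le\ell/2.
\]
It follows that $\E_\theta[e^{\|Y(w)\|/(2M)}|X]\le e^{2\ell}$. Integrating the resulting tail bound gives $\E_\theta[\|Y(w)\|^k|X]\le C(1+\ell)^k$ for $k\le3$. The $k$th derivatives of $\psi_w$ in $\theta$ are scaled conditional cumulants under $P^\theta$, so they obey the same bound.

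The derivatives of $e^{\bar\psi}$ up to order three are therefore dominated by the integrable function $C(1+\ell)^3e^{\ell/2}$. Also $\Lambda\ge\E\bar\psi\ge-C$. Differentiating under the expectation proves (a).

By \eqref{eq:tilt}, $|\log dP_w^\theta/dP_w|\le C\|\theta\|(1+\|y\|+\ell(x))$. The factor in parentheses has an exponential moment under $P_w$. After decreasing $r$, (b) follows from the Cauchy--Schwarz inequality.

If $K(Q,P)<\infty$, the same factor is integrable under $Q_w$ by the Gibbs inequality. Thus
\[
K(Q,P)-K(Q,P^\theta)=\sum_w\gamma_w\E_{Q_w}\log\frac{dP_w^\theta}{dP_w}=\theta^T\mu(Q)-\Lambda(\theta),
\]
since the two terms in $\varphi_\theta$ cancel when $Q$ is balanced. This proves (c). For bounded responses the integrability holds for every $\theta$.
\end{proof}

\subsection{The least favorable pair}
The set $\{f\ge\delta+\eps\}$ need not be convex, so a hyperplane need not separate it from $\mu$. For small $\eps$, a single tilt still solves the problem that defines $B(\eps)$.

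\begin{lemma}\label{lem:point}
Assume (A) and (B). For $|\eps|<\eps_0$, the equations
\begin{equation}\label{eq:point}
\theta=t\nabla f(z),\qquad z=\nabla\Lambda(\theta),\qquad f(z)=\delta+\eps
\end{equation}
have exactly one solution with $|t|\le t_0$ and $\|\theta\|\le r$. It is continuous in $\eps$, with $t=\eps/V+O(\eps^2)$ and $\theta=\eps v/V+O(\eps^2)$. For $\eps\neq0$,
\begin{equation}\label{eq:B}
B(\eps)=K(P^\theta,P)=\theta^Tz-\Lambda(\theta)=\frac{\eps^2}{2V}+O(|\eps|^3).
\end{equation}
If $\eps>0$ and $\|y-\mu\|\le\rho$, then $\theta_y=\theta+Lt(y-z)$ satisfies
\begin{equation}\label{eq:separate}
\theta_y^Ty-\Lambda(\theta_y)\ge B(\eps)+t\big(f(y)-\delta-\eps\big).
\end{equation}
\end{lemma}
\begin{proof}
Decrease $r$ so that $\|\nabla\Lambda(\theta)-\mu\|\le\rho/2$ for $\|\theta\|\le r$. For $|t|\le t_0$, the map $\theta\mapsto t\nabla f(\nabla\Lambda(\theta))$ is a contraction of this ball into its interior. By the implicit function theorem, its fixed point $\theta(t)$ is continuously differentiable, with $\theta(0)=0$ and $\theta'(t)=v+O(|t|)$. Therefore
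\[
\frac d{dt}f\big(\nabla\Lambda(\theta(t))\big)=v^T\nabla^2\Lambda(0)v+O(|t|)=V+O(|t|).
\]
This proves the claims about \eqref{eq:point}. Put $b=\theta^Tz-\Lambda(\theta)$. By Lemma \ref{lem:regular},
\[
b=K(P^\theta,P)=\tfrac12\theta^T\nabla^2\Lambda(0)\theta+O(\|\theta\|^3)=\frac{\eps^2}{2V}+O(|\eps|^3).
\]

Now let $\eps>0$ and $\|y-\mu\|\le\rho$. For small $\eps_0$ we have $\|\theta_y\|\le r$. Taylor expansion of $f$ at $z$ and of $\Lambda$ at $\theta$ gives
\begin{align}
t\big(f(y)-f(z)\big)&\le\theta^T(y-z)+\tfrac12Lt\|y-z\|^2,\label{eq:taylor}\\
\theta_y^Ty-\Lambda(\theta_y)&\ge b+\theta^T(y-z)+(Lt-CL^2t^2)\|y-z\|^2.\notag
\end{align}
Once $CLt\le1/2$, these imply \eqref{eq:separate} with $b$ in place of $B(\eps)$.

It remains to show that $B(\eps)=b$. The pair $P^\theta$ shows that $B(\eps)\le b$. Conversely, let $Q$ be balanced with $\delta(Q)\ge\delta+\eps$ and $K(Q,P)\le b$, and put $y=\mu(Q)$. Apply Lemma \ref{lem:regular}(c) to the vector of length $\eps$ in the direction $y-\mu$. This gives $\eps\|y-\mu\|\le b+C\eps^2$, so $\|y-\mu\|\le C\eps\le\rho$. Applying it again to $\theta_y$ gives $K(Q,P)\ge b$.
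\end{proof}

\section{Generalization}
We can now give the optimal adjustment for a general smooth metric.

\begin{theorem}\label{thm:main}
Assume (A) and (B), and let $0<\eps<\eps_0$. Take $(t,\theta,z)$ from \eqref{eq:point}, write $\tilde v=(\tilde v_1,\tilde v_0)=\nabla f(z)$, and define the scalar function
\begin{equation}\label{eq:geps}
g^*_\eps(x)=\frac{\gamma_1\gamma_0}{t}\log
\frac{\E\big[e^{t\tilde v_1^TY(1)/\gamma_1}\,\big|\,X=x\big]}{\E\big[e^{t\tilde v_0^TY(0)/\gamma_0}\,\big|\,X=x\big]}.
\end{equation}
\begin{enumerate}
\item[(i)] With $g=g^*_\eps$, the estimator $\Madj=f(\mean Y)-\mean G_1+\mean G_0$ satisfies
\[
\Prob(\Madj\ge\delta+\eps)\le2e^{-NB(\eps)}\qquad\text{for every }N.
\]
\item[(ii)] Every estimator that is consistent under each $P^\vartheta$, $\|\vartheta\|\le r$, has $\rate(\eps)\le B(\eps)$. At any given $N$, every estimator with $\Prob_\theta(\hat\delta\ge\delta(P^\theta))\ge\beta>0$ has
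\[
\Prob(\hat\delta\ge\delta+\eps)\ge\frac\beta2\exp\big(-NB(\eps)-C\eps\sqrt{N/\beta}\big).
\]
\item[(iii)] Let an estimator of the form \eqref{eq:class} have $\rate(\eps)\ge B(\eps)$. Suppose that $m=\E_\theta g(X)$ exists and that $h$ is differentiable near $(z,m,m)$. Then, with $v_g$ evaluated at that point, $v_g^Tg(X)-g^*_\eps(X)$ is almost surely constant.
\item[(iv)] $\E\big(g^*_\eps(X)-g^*(X)\big)^2\le C\eps^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $g^*_\eps=\varphi_\theta/t$. Write $B=B(\eps)$.

(i) By Lemma \ref{lem:regular}(b) and Bernstein's inequality for each of the $2p$ coordinates,
\begin{equation}\label{eq:bernstein}
\Prob_\vartheta\big(\|\mean Y-\nabla\Lambda(\vartheta)\|\ge s\big)\le4p\,e^{-cNs^2},\qquad 0\le s\le2\rho,\quad\|\vartheta\|\le r.
\end{equation}
Let $A$ be the event that $\Madj\ge\delta+\eps$ and $\|\mean Y-\mu\|\le\rho$. On $A$ we have $\mean G_1-\mean G_0\le f(\mean Y)-f(z)$. Hence \eqref{eq:llr}, \eqref{eq:taylor} and \eqref{eq:B} give
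\[
\frac1N\log\frac{d\Prob_\theta}{d\Prob}=\theta^T\mean Y-t(\mean G_1-\mean G_0)-\Lambda(\theta)\ge B-\tfrac12Lt\|\mean Y-z\|^2.
\]
Also $\|\mean Y-z\|\le2\rho$ on $A$. Changing measure and using \eqref{eq:bernstein},
\begin{align*}
e^{NB}\Prob(A)&\le\E_\theta\big[e^{NLt\|\mean Y-z\|^2/2}\,\mathbf 1_A\big]\\
&\le1+4p\int_0^{2\rho}NLts\,e^{-N(c-Lt/2)s^2}\,ds
\le1+\frac{4pLt}{2c-Lt}.
\end{align*}
This is at most $3/2$ when $\eps_0$ is small.

If $NB\le\log2$, the claim is trivial. Otherwise, choose $\eps_0$ so that $c\rho^2\ge(1+\log_2(8p))B$. Then \eqref{eq:bernstein} with $\vartheta=0$ gives
\[
\Prob(\|\mean Y-\mu\|>\rho)\le4p\,e^{-NB}e^{-NB\log_2(8p)}\le\tfrac12e^{-NB}.
\]
Adding the two bounds proves (i).

(ii) For $\eps<\eps'<\eps_0$, let $\theta'$ solve \eqref{eq:point} at $\eps'$. Consistency gives $\Prob_{\theta'}(\hat\delta\ge\delta+\eps)\to1$. By Lemma \ref{lem:change}, $\rate(\eps)\le B(\eps')$. Let $\eps'\downarrow\eps$ and use the continuity in Lemma \ref{lem:point}. The second claim is Lemma \ref{lem:change} with $R=P^\theta$, for which $s\le C\eps$ by Lemma \ref{lem:regular}(b).

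(iii) Put $\tilde g=v_g^Tg$. Let $\xi=(\xi_1,\xi_0)$ range over bounded functions of $(x,y)$ such that $\xi_w$ has mean zero under $P^\theta_w$. For an integrable scalar function $u$, define the linear functional
\[
\mathcal L_u(\xi)=\E_\theta\big[\xi_1\cdot(\tilde v_1^TY(1)-u(X))\big]+\E_\theta\big[\xi_0\cdot(\tilde v_0^TY(0)+u(X))\big].
\]
Consider the pair $R_w=(1+s\xi_w)P^\theta_w$ for small $s>0$. It need not be balanced. By \eqref{eq:tilt},
\[
K(R,P)=B+st\,\mathcal L_{g^*_\eps}(\xi)+O(s^2),
\]
where the remainder may depend on $\xi$. Differentiating the identity in \eqref{eq:class} shows that the gradient of $h$ at $(z,m,m)$ is $(\tilde v,-v_g,v_g)$. By the law of large numbers, the estimator converges under $R$ to $\delta+\eps+s\mathcal L_{\tilde g}(\xi)+o(s)$.

If the two functionals were linearly independent, some $\xi$ would have $\mathcal L_{g^*_\eps}(\xi)<0<\mathcal L_{\tilde g}(\xi)$. Lemma \ref{lem:change} would then give $\rate(\eps)\le K(R,P)<B$. So $\alpha\mathcal L_{g^*_\eps}=\tilde\alpha\mathcal L_{\tilde g}$ for some $(\alpha,\tilde\alpha)\ne0$. With $u=\alpha g^*_\eps-\tilde\alpha\tilde g$, this says that
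\[
(\alpha-\tilde\alpha)\tilde v_1^TY(1)-u(X)\qquad\text{and}\qquad(\alpha-\tilde\alpha)\tilde v_0^TY(0)+u(X)
\]
are almost surely constant. If $\alpha\ne\tilde\alpha$, the right side of \eqref{eq:V} vanishes when $v$ is replaced by $\tilde v$. That is impossible, since it equals $V+O(\eps)$. Thus $\alpha=\tilde\alpha\neq0$, and $g^*_\eps-\tilde g$ is constant.

(iv) The derivative bounds in the proof of Lemma \ref{lem:regular} give
\[
\big|\psi_w-\theta_w^T\E[Y(w)|X]/\gamma_w\big|\le C\|\theta\|^2(1+\ell)^2.
\]
Since $\theta/t=v+O(\eps)$, we get $|g^*_\eps-g^*|\le C\eps(1+\ell)^2$. All moments of $\ell$ are finite, and $\E(1+\ell)^4\le C$.
\end{proof}

The estimator in (i) is consistent under every $P^\vartheta$, so its exponent is exactly $B(\eps)$. The finite-sample bounds also allow $\eps$ to shrink with $N$. For fixed $\beta$, their logarithms agree to leading order whenever $\eps\sqrt N\to\infty$. Taking $\beta=1/2$ covers all median-unbiased competitors.

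\subsection{Constraints on the dimension of $g$}
Scalar adjustments can fail at larger thresholds, so the restriction $\eps<\eps_0$ cannot be dropped. Let $\gamma=1/2$, let $X$ be uniform on $\{-1,1\}^2$, and set
\[
Y(1)=Y(0)=X,\qquad f(a,b)=a_1+\lambda\|a-b\|^2,\qquad\lambda>0.
\]
Then $\delta=0$ and $V=1$. A balanced $Q$ with $K(Q,P)<\infty$ has $\delta(Q)=\E_QX_1$, so Pinsker's inequality gives $B(\eps)\ge\eps^2/2$.

Given a scalar $g$, choose a unit vector $u$ orthogonal to $\E[Xg(X)]$, with $u_1\ge0$. For $0<s\le1/\sqrt2$, let $R_1=(1+su^Tx)P_1$ and $R_0=(1-su^Tx)P_0$. Then $K(R,P)\le s^2$, and $g$ has the same mean in both arms. For any continuous $h$, the estimator \eqref{eq:class} converges under $R$ to $f(su,-su)\ge4\lambda s^2$. Lemma \ref{lem:change} now gives
\[
\rate(\eps)\le\frac{\eps}{4\lambda}<B(\eps)\qquad\text{for }\frac1{2\lambda}<\eps<1.
\]
Vector adjustments remove the restriction.

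\begin{theorem}\label{thm:vector}
Let the responses lie in a compact convex set $\mathcal Y$, and let $f$ be continuous on $\mathcal Y^2$. For any $\eps>0$ and $b<B(\eps)$, there are $q$, a bounded $g:\real^d\to\real^q$ and $\lambda>0$ such that $\Madj=f(\mean Y)-\lambda\|\mean G_1-\mean G_0\|^2$ satisfies
\[
\Prob(\Madj\ge\delta+\eps)\le qe^{-Nb}\qquad\text{for every }N.
\]
An estimator that is consistent under all balanced pairs with responses in $\mathcal Y$ has $\rate(\eps)\le B(\eps+)$. This right limit equals $B(\eps)$ for all but countably many $\eps$.
\end{theorem}
\begin{proof}
Let $J(y)=\inf\{K(Q,P):Q\text{ balanced},\ \mu(Q)=y\}$, a convex function. The densities of the balanced pairs with $K(Q,P)\le a$ form a convex, closed and uniformly integrable subset of $L^1(P_1)\times L^1(P_0)$. This set is weakly compact, and $Q\mapsto\mu(Q)$ is weakly continuous. So $J$ is lower semicontinuous. By Lemma \ref{lem:regular}(c) its convex conjugate is $\Lambda$, and the Fenchel--Moreau theorem gives $J(y)=\sup_\theta(\theta^Ty-\Lambda(\theta))$.

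On the compact set $F=\{y\in\mathcal Y^2:f(y)\ge\delta+\eps\}$ we have $J>b$. Hence there are $\theta^1,\dots,\theta^q$ such that the open sets
\[
H_j=\{(y,u)\in\real^{2p}\times\real^q:(\theta^j)^Ty-u_j-\Lambda(\theta^j)>b\}
\]
cover $F\times\{0\}$. As $\lambda\to\infty$, the compact sets
\[
\{(y,u)\in\mathcal Y^2\times\real^q:f(y)-\lambda\|u\|^2\ge\delta+\eps\}
\]
decrease to $F\times\{0\}$. For large $\lambda$ they too are covered. Take $g=(\varphi_{\theta^1},\dots,\varphi_{\theta^q})$. By Lemma \ref{lem:mgf} and Markov's inequality, $(\mean Y,\mean G_1-\mean G_0)$ falls in each $H_j$ with probability at most $e^{-Nb}$.

The converse is Lemma \ref{lem:change} applied to balanced $Q$ with $\delta(Q)>\delta+\eps$. The last claim holds because $B$ is monotone.
\end{proof}

\section{Learning the adjustment}
For asymptotic variance, estimating $g^*$ consistently costs nothing. For error exponents there is a cost, because the rare samples that mislead the estimator also mislead the fitted model. In this section the responses satisfy $\|Y(w)\|\le M$, which implies (A).

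\subsection{Algorithm: a learned scalar adjustment}\label{sec:algorithm}
Fix nested finite Borel partitions $\mathcal A_N$ of $\real^d$ that have $o(N)$ cells and together generate the Borel sets. One example is slowly refined dyadic cubes in a growing box, with the outside of the box as one more cell.
\begin{enumerate}
\item Let $\hat m_w(x)$ be the average response of the arm-$w$ units in the cell containing $x$, or zero if there are none.
\item Let $\hat v=\nabla f(\mean Y)$, or zero if the gradient does not exist.
\item Set $g(x)=\gamma_0\hat v_1^T\hat m_1(x)-\gamma_1\hat v_0^T\hat m_0(x)$.
\item Report $\Madj=f(\mean Y)-\mean G_1+\mean G_0$.
\end{enumerate}
This is \eqref{eq:gstar} with cell means plugged in. It uses neither $P$ nor $\eps$. It is also a linearized form of post-stratification. Indeed, if $\hat\mu_w$ is the average of $\hat m_w(X)$ over all $N$ units, then
\begin{equation}\label{eq:linearized}
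\Madj=f(\mean Y)+\hat v^T(\hat\mu-\mean Y),
\end{equation}
because $\mean Y_w$ is the average of $\hat m_w(X)$ over arm $w$.

\subsection{The effect of imbalance}
Let $R$ be any pair with $K(R,P)<\infty$, and let a superscript $X$ denote a covariate distribution. Define the pooled distribution $\bar R=\gamma_1R_1^X+\gamma_0R_0^X$ and the local treated fraction $\pi=\gamma_1\,dR_1^X/d\bar R$. Then $\int\pi\,d\bar R=\gamma$.

Let $m_w^R(x)$ be the conditional mean response under $R_w$, and let $k_w(x)$ be the divergence of $R_w(\cdot|x)$ from $P_w(\cdot|x)$. Set both to zero where $dR^X_w/d\bar R=0$. Define the post-stratified means and the imbalance by
\[
\ps_w(R)=\int m_w^R\,d\bar R,\qquad\imb(R)=\int\kl(\pi,\gamma)\,d\bar R.
\]
The chain rule for divergence gives
\begin{equation}\label{eq:chain}
K(R,P)=\KL(\bar R\|P^X)+\imb(R)+\int\big(\pi k_1+(1-\pi)k_0\big)\,d\bar R.
\end{equation}
Finally, put
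\begin{align*}
D_\vartheta(x)&=\frac{\Var(\vartheta_1^TY(1)|X=x)}{\gamma_1^2}-\frac{\Var(\vartheta_0^TY(0)|X=x)}{\gamma_0^2},\\
\Omega(\vartheta)&=\frac{\gamma_1\gamma_0}8\Var D_\vartheta(X).
\end{align*}
The function $\Omega$ is a quartic form with bounded coefficients. It measures how far Lemma \ref{lem:regular}(c) can fail for unbalanced pairs.

\begin{lemma}\label{lem:imbalance}
There are $c,C>0$, depending only on $\gamma$ and $M$, such that for all $\|\vartheta\|\le c$ and $0\le s\le1/2$,
\[
K(R,P)\ge\vartheta^T\ps(R)+s\,\imb(R)-\Lambda(\vartheta)-\Omega(\vartheta)-C\|\vartheta\|^4(\|\vartheta\|+s).
\]
\end{lemma}
\begin{proof}
Let $\nu=\E D_\vartheta(X)/2$, and take $\bar\psi$ at $\vartheta$. By \eqref{eq:chain},
\[
\vartheta^T\ps(R)+s\,\imb(R)-K(R,P)=\int H\,d\bar R-\KL(\bar R\|P^X),
\]
where
\[
H=\sum_w\vartheta_w^Tm_w^R-\pi k_1-(1-\pi)k_0-(1-s)\kl(\pi,\gamma)+\nu(\pi-\gamma).
\]
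We bound $H$ at each $x$. Put $\eta=\min_w\gamma_w/2$, and recall that $\kl(\pi,\gamma)\ge2(\pi-\gamma)^2$. If $|\pi-\gamma|>\eta$, then $H\le C\|\vartheta\|-\eta^2\le\bar\psi$ for small $c$.

Suppose that $|\pi-\gamma|\le\eta$. Let $\zeta_w(u)=\log\E[e^{u\vartheta_w^TY(w)}|X=x]$. By the Gibbs inequality in each arm,
\[
\sum_w\vartheta_w^Tm_w^R-\pi k_1-(1-\pi)k_0\le F(\pi):=\pi\zeta_1\Big(\frac1\pi\Big)+(1-\pi)\zeta_0\Big(\frac1{1-\pi}\Big).
\]
Bounded responses give $\zeta_w''=O(\|\vartheta\|^2)$ and $\zeta_w'''=O(\|\vartheta\|^3)$. Hence $F''=O(\|\vartheta\|^2)$ on this range. Also $F(\gamma)=\bar\psi$, and
\[
F'(\gamma)=-\int_0^{1/\gamma_1}u\zeta_1''(u)\,du+\int_0^{1/\gamma_0}u\zeta_0''(u)\,du=-\tfrac12D_\vartheta+O(\|\vartheta\|^3).
\]
Set $a=F'(\gamma)+\nu=O(\|\vartheta\|^2)$ and $\lambda=1-s-C\|\vartheta\|^2\ge1/4$. Taylor expansion of $F$, followed by the Gibbs inequality for Bernoulli laws, gives
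\begin{align*}
H-\bar\psi&\le a(\pi-\gamma)-\lambda\kl(\pi,\gamma)\\
&\le\lambda\log\big(\gamma_1e^{\gamma_0a/\lambda}+\gamma_0e^{-\gamma_1a/\lambda}\big)
=\frac{\gamma_1\gamma_0a^2}{2\lambda}+O(|a|^3).
\end{align*}

In both cases, then,
\[
H\le\bar\psi+\omega+C\|\vartheta\|^4(\|\vartheta\|+s),\qquad\omega=\frac{\gamma_1\gamma_0}8\big(D_\vartheta-\E D_\vartheta(X)\big)^2.
\]
One more use of the Gibbs inequality gives
\[
\int(\bar\psi+\omega)\,d\bar R-\KL(\bar R\|P^X)\le\Lambda(\vartheta)+\log\E_\vartheta e^{\omega(X)}.
\]
Here $\omega=O(\|\vartheta\|^4)$, and the density \eqref{eq:tilt} is $1+O(\|\vartheta\|)$. So the last term is $\Omega(\vartheta)+O(\|\vartheta\|^5)$.
\end{proof}

\subsection{The price of learning}
Call $B_P(\eps)-\rate_P(\eps)$ the \emph{regret} of an estimator at $(P,\eps)$. By Theorem \ref{thm:main}, zero regret is possible when $g$ is chosen with knowledge of $P$.

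\begin{theorem}\label{thm:learn}
Assume (B) and $\|Y(w)\|\le M$. Let $0<\eps<\eps_0$ and
\[
\kappa=\frac{\gamma(1-\gamma)}{8V^4}\,
\Var\left(\frac{\Var(v_1^TY(1)|X)}{\gamma^2}-\frac{\Var(v_0^TY(0)|X)}{(1-\gamma)^2}\right).
\]
\begin{enumerate}
\item[(i)] The estimator of Section \ref{sec:algorithm} has regret at most $\kappa\eps^4+C\eps^5$ at both $(P,\eps)$ and $(P,-\eps)$.
\item[(ii)] There is a balanced pair $P'$ with $|dP'_w/dP_w-1|\le C\eps$ such that every estimator has regret at least $\kappa\eps^4-C\eps^5$ at $(P,\eps)$ or at $(P',-\eps)$.
\end{enumerate}
Consequently, the minimax regret over both tails and all balanced pairs in the neighborhood in (ii) is $\kappa\eps^4+O(\eps^5)$.
\end{theorem}
\begin{proof}
Take $(t,\theta,z)$ from \eqref{eq:point}. Note that $\Omega(\eps v/V)=\kappa\eps^4$.

(i) By symmetry we treat the upper tail. Let $P^{(N)}$ be the pair obtained from $P$ by replacing $X$ with its cell in $\mathcal A_N$. Let $\Lambda_N$ and $\Omega_N$ be the corresponding functions. By martingale convergence and bounded convergence, they tend pointwise to $\Lambda$ and $\Omega$. They have a common Lipschitz constant on the unit ball, so the convergence there is uniform. Take $N$ so large that both errors are at most $\eps^5$.

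Divide the range of the responses into finitely many bins of diameter at most $\eps^4$. The combinations of a cell and a bin form an alphabet of size $S=o(N)$. Given the sample, let $R_w$ give each letter its observed frequency in arm $w$, and let it follow $P_w^{(N)}$ within each letter. Put $\hat K=K(R,P^{(N)})$ and $\hat\imb=\imb(R)$.

The number $\hat K$ is the weighted divergence of the observed letter frequencies from their probabilities. Any given pair of frequency vectors has probability at most $e^{-N\hat K}$ \citep[Lemma 2.1.9]{dz}. There are at most $\binom{N+S}{S}^2=e^{o(N)}$ such pairs. Therefore
\begin{equation}\label{eq:types}
\Prob(\hat K\ge b)\le e^{-Nb+o(N)}\qquad\text{for every }b.
\end{equation}
It suffices to show that $\Madj\ge\delta+\eps$ forces $\hat K\ge B(\eps)-\kappa\eps^4-C\eps^5$. In doing so we may assume that $\hat K\le B(\eps)$.

By construction, $\|\ps(R)-\hat\mu\|\le2\eps^4$. Apply Lemma \ref{lem:imbalance} to $P^{(N)}$. For $\|\vartheta\|=O(\eps)$ and $0\le s=O(\eps)$, it gives
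\begin{equation}\label{eq:Khat}
\hat K\ge\vartheta^T\hat\mu+s\hat\imb-\Lambda(\vartheta)-\Omega(\vartheta)-O(\eps^5).
\end{equation}
Taking $s=0$, and $\vartheta$ of length $\eps$ along $\hat\mu-\mu$, shows that $\|\hat\mu-\mu\|=O(\eps)$.

Next, $\hat\mu_1-\mean Y_1=\int(1-\pi/\gamma_1)\hat m_1\,d\bar R$, and similarly for control. By the Cauchy--Schwarz and Pinsker inequalities and \eqref{eq:chain},
\[
\|\hat\mu-\mean Y\|^2\le C\hat\imb\le C\hat K=O(\eps^2).
\]
So $\hat\mu$ and $\mean Y$ both lie inside the ball of (B). Equation \eqref{eq:linearized} and Taylor's theorem give $\Madj\le f(\hat\mu)+C_1\hat\imb$ for a constant $C_1$.

Now use \eqref{eq:Khat} with $s=C_1t$ and $\vartheta=\theta_{\hat\mu}=\eps v/V+O(\eps^2)$. By \eqref{eq:separate},
\[
\hat K\ge B(\eps)+t\big(f(\hat\mu)+C_1\hat\imb-\delta-\eps\big)-\kappa\eps^4-O(\eps^5).
\]
The term in parentheses is nonnegative when $\Madj\ge\delta+\eps$. With \eqref{eq:types}, this proves (i).

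(ii) We first place $Q=P^\theta$ midway between $P$ and a second pair. Write $\theta=t\tilde v$. The function $s\mapsto f(\nabla\Lambda(s\tilde v))$ has derivative $V+O(\eps)$ for $s=O(\eps)$. Hence there is $t'=t+O(\eps^2)$ such that
\[
P'=P^{(t+t')\tilde v}\qquad\text{has}\qquad\delta(P')=\delta+2\eps.
\]
By \eqref{eq:tilt}, $dP'_w/dP_w=1+O(\eps)$. So $P'$ satisfies (B) with radius $\rho/2$ and variance at least $V/2$.

Tilting by two vectors in succession is the same as tilting by their sum, as \eqref{eq:tilt} shows. Thus $Q$ is the tilt of $P'$ by $-t'\tilde v$, and $(-t',-t'\tilde v,z)$ solves \eqref{eq:point} for $P'$ at $-\eps$. Lemma \ref{lem:point} gives
\[
K(Q,P)=B_P(\eps),\qquad K(Q,P')=B_{P'}(-\eps).
\]

We now unbalance $Q$ so that it moves closer to both $P$ and $P'$. Write $D=D_v$ and set
\[
\pi=\gamma-\tfrac12\gamma_1\gamma_0t^2(D-\E_QD),\qquad R_1=\frac\pi{\gamma_1}Q_1,\qquad R_0=\frac{1-\pi}{\gamma_0}Q_0.
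\]
For small $\eps$ this is a pair with $\bar R=Q^X$ and with the conditional response laws of $Q$. Applying \eqref{eq:chain} to $R$ and to $Q$,
\[
K(R,P)-K(Q,P)=\E_Q\big[\kl(\pi,\gamma)+(\pi-\gamma)(k_1-k_0)\big].
\]
The law $Q_w(\cdot|x)$ is the exponential tilt of $P_w(\cdot|x)$ by $t\tilde v_w/\gamma_w$. So $k_1-k_0=t^2D/2+O(\eps^3)$, uniformly in $x$. Also $\kl(\pi,\gamma)=(\pi-\gamma)^2/(2\gamma_1\gamma_0)+O(\eps^6)$. Therefore
\[
K(R,P)-K(Q,P)=\Big(\frac18-\frac14\Big)\gamma_1\gamma_0t^4\Var_QD+O(\eps^5)=-\kappa\eps^4+O(\eps^5).
\]
The same calculation holds with $P'$ in place of $P$. The tilt is then $-t'\tilde v_w/\gamma_w$, where $t'^2=t^2+O(\eps^3)$, and the conditional variances change by $O(\eps)$. Thus
\[
K(R,P)\le B_P(\eps)-\kappa\eps^4+C\eps^5,\qquad K(R,P')\le B_{P'}(-\eps)-\kappa\eps^4+C\eps^5.
\]

For any estimator, one of the events $\{\hat\delta\ge\delta+\eps\}$ and $\{\hat\delta\le\delta+\eps\}$ has $\Prob_R$-probability at least $1/2$ for infinitely many $N$. Since $\delta+\eps=\delta(P')-\eps$, Lemma \ref{lem:change} gives $\rate_P(\eps)\le K(R,P)$ or $\rate_{P'}(-\eps)\le K(R,P')$. This proves (ii).

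Finally, every balanced pair in the neighborhood satisfies (B) with common constants, and its value of $\kappa$ is within $O(\eps)$ of that of $P$. Applying (i) to each such pair gives the minimax statement.
\end{proof}

\section{Applications}
\subsection{Additive treatment effects}
Let $Y$ be scalar and bounded, and let $\delta=\mu_1-\mu_0$. Equation \eqref{eq:geps} becomes
\begin{equation}\label{eq:gdiff}
g^*_\eps(x)=\frac{\gamma(1-\gamma)}t\log\frac{\E[e^{tY(1)/\gamma}|X=x]}{\E[e^{-tY(0)/(1-\gamma)}|X=x]}.
\end{equation}
Here $\eps$ need not be small. For any $t>0$ and $\eps=\delta(P^{tv})-\delta$, Lemma \ref{lem:regular}(c) gives $B(\eps)=t(\delta+\eps)-\Lambda(tv)$. So \eqref{eq:chernoff} bounds the tail by $e^{-NB(\eps)}$. Since $g$ is fixed, the estimator is also exactly unbiased.

\subsection{Multiplicative treatment effects}
Let $Y$ be scalar, positive and bounded, and let $\delta=\mu_1/\mu_0-1$. Put $\theta=t(1,-(1+\delta+\eps))$, and suppose that $\delta(P^\theta)=\delta+\eps$ for some $t>0$. Take $g=\varphi_\theta/t$ and
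\[
\Madj=\frac{\mean Y_1-\mean G_1+\mean G_0}{\mean Y_0}-1.
\]
The event $\Madj\ge\delta+\eps$ is the event $\theta^T\mean Y-t(\mean G_1-\mean G_0)\ge0$. By Lemma \ref{lem:mgf} its probability is at most $e^{N\Lambda(\theta)}$, and Lemma \ref{lem:regular}(c) gives $\Lambda(\theta)=-B(\eps)$. Again $\eps$ need not be small.

\subsection{Ratio metrics}
Let the response be $(Y,Z)$ with positive means, and let $\delta$ be the change in $\log(\E Y/\E Z)$ between the arms. The set $\{f\ge\delta+\eps\}$ is no longer convex, and we need Theorem \ref{thm:main}. It gives \eqref{eq:gdiff} with $Y(w)$ replaced by
\[
\frac{Y(w)}{\E_\theta Y(w)}-\frac{Z(w)}{\E_\theta Z(w)}.
\]
This is the scalar prediction target of \citet{nk}, except that the normalizing means are taken under the least favorable pair.

\subsection{A rare noisy segment}\label{sec:rare}
Tails can be reduced greatly even when variance cannot be reduced at all. Let $X$ be Bernoulli with mean $\alpha$. Let $Y(0)=0$, and let $Y(1)$ be $X$ times an independent fair sign. For the additive effect, $\delta=0$ and $g^*=0$. The variance-optimal scalar adjustment is thus no adjustment.

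Fix $\alpha<\eps<1$. Apply Lemma \ref{lem:change} with $R_0=P_0$, and with $R_1$ placing mass $\eps$ at $(x,y)=(1,1)$ and the rest at $(0,0)$. The unadjusted estimator has
\[
\rate(\eps)\le\gamma\big(\kl(\eps,\alpha)+\eps\log2\big).
\]
Once its cells separate $0$ from $1$, the estimator of Section \ref{sec:algorithm} never exceeds the fraction of all units with $X=1$. By Chernoff's bound it has $\rate(\eps)\ge\kl(\eps,\alpha)$.

As $\alpha\to0$, the ratio of the second bound to the first tends to $1/\gamma$. So the variance-optimal adjustment can fall short of the attainable exponent by an arbitrarily large factor.

\section{Practical considerations}
\begin{itemize}
\item Conditional variances matter along with conditional means. For bounded additive effects, expanding \eqref{eq:gdiff} gives
\[
g^*_\eps=g^*+\frac{\gamma(1-\gamma)}{2V}\,\eps D_v+O(\eps^2).
\]
A covariate that predicts only the noise level is useless for variance reduction, but it can improve the tails.

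\item The price of learning depends on the allocation. For a constant additive effect with conditional variance $\sigma^2(x)$ in both arms,
\[
\kappa=\frac{\gamma(1-\gamma)(1-2\gamma)^2\Var\sigma^2(X)}{8(\E\sigma^2(X))^4}.
\]
It vanishes exactly when the arms have equal size or the noise level is constant.

\item Some tail condition is needed. For the additive effect, suppose that $Y(1)$ is integrable and independent of $X$, with $\E e^{sY(1)}=\infty$ for all $s>0$. Mix its law with weight $2\eps/y$ of its conditional law on $(y,\infty)$. For large $y$ this raises the mean by more than $\eps$, at divergence at most $-(2\eps/y)\log\Prob(Y(1)>y)$. This has lower limit zero, so $B(\eps)=0$.

\item The guarantees differ in scope. Theorem \ref{thm:main} holds at every $N$, but its adjustment is tuned to one distribution, one threshold and one tail. Theorem \ref{thm:learn} covers all small thresholds and both tails with one estimator, but it is asymptotic in $N$.
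\end{itemize}

\section{Comparison with other methods}
The class \eqref{eq:class}, its cancellation identity and the reduction to a scalar adjustment for variance are due to \citet{nk}. The variance \eqref{eq:V} is the semiparametric efficiency bound, and its optimality among regular estimators is well established \citep{robins,hahn,zhang}. \citet{jin} attain such bounds with machine learning in online experiments, and \citet{kakehi} studies adjustment for ratios of treatment effects. Beyond first order, \citet{mou} give finite-sample bounds on mean squared error, and \citet{sudijono} find the second-order term of the minimax risk in randomized experiments. These results concern variance or squared error, and do not determine error exponents.

Error exponents with covariates arise in best arm identification. \citet{kato} show that an augmented inverse probability weighted estimator, under an adaptive allocation, attains the leading term of the exponent as the gap between arms shrinks. The analogous term here is $\eps^2/(2V)$. Theorem \ref{thm:main} attains the whole exponent at a fixed threshold, for nonlinear metrics as well. Theorem \ref{thm:learn} matches it through order $\eps^3$ with a learned adjustment and finds the sharp loss at order $\eps^4$.

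The closest conceptual precedents are parametric. The divergence bound is due to \citet{bahadur} and \citet{bzg}. \citet{kester} showed that it is attained in exponential families with convex parameter space, and in general not in curved ones. \citet{fu} expanded the bound and the exponent of maximum likelihood, and related their gap to the statistical curvature of \citet{efron}. The constant $\kappa$ plays the role of that curvature for the infinite-dimensional constraint that both arms share a covariate distribution.

Several tools in the proofs are standard. Lemma \ref{lem:regular}(c) is an instance of the Pythagorean identity of \citet{csiszar}. The point $z$ plays the part of a dominating point \citep{ney}, and counting frequency vectors on slowly refined partitions goes back to \citet{tusnady}. The contributions of this paper are the optimality and uniqueness of the scalar adjustment \eqref{eq:geps} for general smooth metrics, its finite-sample bound, and the matching bounds on the price of learning.

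\end{document}
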